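# The Complexity of General Attention: Selective, Nested and Truthful Revelations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the logic of general attention of Belardinelli, Bolander and Watzl, true formulas are revealed and each agent learns those she attends to. We determine the cost of reasoning about such revelations. We take them as the only dynamic operators and write each revealed formula once, as in public announcement logic. Over arbitrary accessibility relations, satisfiability is NEXPTIME-complete, although revelations are deterministic and the language has no choice operator. Three features are jointly responsible: attention is selective, revelations can be nested, and revelations are truthful. Without any one of them the problem is in PSPACE. For vocabularies with at least two atoms, we classify all combinations of the four closure principles and attention introspection. We also prove, without complexity assumptions, that truthful revelations are exponentially more succinct than revelations that are merely believed. Finally, on two-agent S5 models with unboundedly many atoms, revealing single atoms already gives NEXPTIME-hardness.

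## 1 Introduction

What an agent learns from an event depends on what she attends to. An AI system that is meant to detect attentional biases must therefore reason about what others have noticed and missed. This paper asks how hard that reasoning is.

Dynamic epistemic logic (DEL) offers three successive accounts of attention. In that of Bolander *et al.* [2016], any formula can be announced, but an agent attends either to everything or to nothing. In that of Belardinelli and Bolander [2023], attention is selective, but applies only to atoms. Belardinelli, Bolander and Watzl [2025] combine selectivity with arbitrary formulas. To keep the combination manageable they use edge-conditioned event models, which they show can be exponentially smaller than standard ones. They do not study decision problems.

Earlier results suggest that the combination should come for free. Satisfiability for multi-agent public announcement logic is PSPACE-complete [Lutz, 2006], and all-or-nothing attention does not raise the complexity [Bolander *et al.*, 2016]. Full DEL is NEXPTIME-complete [Aucher and Schwarzentruber, 2013], but its authors point out that this result relies on a union operator for events. The logic of revelations has no such operator. Its event models are also deterministic: an edge between worlds and an event at the source determine at most one event at the target.

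We show that general attention is nevertheless as hard as full DEL. Whether a revelation affects a higher-order belief depends on where it occurs along a chain of beliefs. A nested revelation can be evaluated at several points of one chain, and this is enough to quantify over all subsets of a list of formulas.

The paper makes the following contributions. The first three concern arbitrary accessibility relations, as in the original semantics.

1. *We prove that satisfiability is NEXPTIME-complete*, and determine its complexity under every combination of the four closure principles and attention introspection, given at least two atoms.
2. *We locate the source of the hardness.* The problem is in PSPACE if attention is all-or-nothing or has fixed capacity, if revelations are nested only to logarithmic depth, or if they are not required to be true.
3. *We give matching exponential bounds on branching.* Formulas of nesting depth $k$ and length polynomial in $k$ can require $2^{\Omega(k)}$ successors at one world, and never require more than $2^{O(k)}$. An unconditional succinctness gap follows.
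4. *We show that frame conditions can replace nesting.* With unboundedly many atoms, propositional attention is NEXPTIME-hard on two-agent S5 models, and on single-agent S5 or KD45 models without attention introspection.

Proofs are sketched after each theorem and given in full in the appendix.

## 2 Revelations and Attention Principles

Let $Ag$ be a fixed, finite, nonempty set of agents. The finite set $P$ of atoms is either fixed or part of the input, and we always say which when it matters.

**Definition 1** (Language). The language $\mathcal L_{\mathrm R}$ is given by
$$\varphi::=\top\mid p\mid A_a\varphi\mid\neg\varphi\mid\varphi\wedge\varphi\mid B_a\varphi\mid[\Gamma]\varphi\mid[\Gamma]^\circ\varphi,$$
where $p\in P$, $a\in Ag$, and $\Gamma$ is a finite nonempty set of formulas. We call $[\Gamma]$ a *truthful revelation*, $[\Gamma]^\circ$ a *believed revelation*, and the formula that follows the operator its *body*.

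Here $A_a$ expresses attention and $B_a$ belief. We write $[\gamma]$ for $[\{\gamma\}]$ and $\langle\gamma\rangle$ for $\neg[\gamma]\neg$. Revealed formulas and arguments of $A_a$ count as subformulas.

The *length* of a formula is the number of nodes in its syntax tree, without sharing. Its *nesting depth* is the largest number of truthfully revealed formulas that occur one inside another, disregarding arguments of $A_a$. Thus $[p][q]B_ap$ has nesting depth 1, and $[\,[p]B_aq\,]B_ap$ has nesting depth 2.

**Definition 2** (Attention models and updates). An *attention model* is a tuple $\mathcal M=(W,R,V,\mathcal A)$, where $(W,R,V)$ is a finite Kripke model and $\mathcal A_a(w)$ is a set of formulas for each agent $a$ and world $w$.

The model $\mathcal M*\Gamma$ has worlds $(w,S)$ with $w\in W$ and $S\subseteq\Gamma$. They inherit the valuation and attention sets of $w$. There is an $a$-edge from $(w,S)$ to $(v,T)$ iff

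- $(w,v)\in R_a$ and $T=S\cap\mathcal A_a(w)$, and
- every $\gamma\in T$ is true at $(\mathcal M,v)$ and belongs to $\mathcal A_a(v)$.

The members of $S$ are *in force* at $(w,S)$.

**Definition 3** (Satisfaction). The clauses for atoms, Boolean connectives and $B_a$ are standard. In addition:

- $(\mathcal M,w)\vDash A_a\varphi$ iff $\varphi\in\mathcal A_a(w)$;
- $(\mathcal M,w)\vDash[\Gamma]^\circ\varphi$ iff $(\mathcal M*\Gamma,(w,\Gamma))\vDash\varphi$;
- $(\mathcal M,w)\vDash[\Gamma]\varphi$ iff $(\mathcal M,w)\vDash\bigwedge\Gamma\to[\Gamma]^\circ\varphi$.

The operator $[\Gamma]$ is the modality $[\mathcal R(\Gamma)]$ of Belardinelli *et al.* [2025], with events indexed by subsets of $\Gamma$. Their product $\mathcal M\otimes\mathcal R(\Gamma)$ keeps only the worlds $(w,S)$ with $(\mathcal M,w)\vDash\bigwedge S$. Every edge of $\mathcal M*\Gamma$ ends in such a world, so the two definitions give the same truth values.

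The operator $[\Gamma]^\circ$ is included for comparison, and none of our hard formulas uses it. It moves the preconditions of $\mathcal R(\Gamma)$ into the target conditions. The result is a generalized arrow update [Kooi and Renne, 2011], in the style of the announcements of Gerbrandy and Groeneveld [1997].

**Example 1.** Let $p$ say that an applicant has teaching experience, and suppose it is true. Ann ($a$) does not attend to $p$, but believes that the AI agent ($b$) does. In $[p]B_aB_b\psi$, the revelation goes out of force at Ann's step, so $\psi$ is evaluated as if nothing had happened. In $B_a[p]B_b\psi$, the revelation occurs after that step, and $\psi$ is evaluated with $p$ in force. The same world can thus be reached both with and without $p$ in force.

**Attention principles.** We consider five principles from Belardinelli *et al.* [2025]. The first four constrain each attention set $X=\mathcal A_a(w)$.

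- **Conj** (conjunctive closure): $\varphi\wedge\psi\in X$ iff $\varphi,\psi\in X$.
- **Comm** (commutativity): $\varphi\wedge\psi\in X$ iff $\psi\wedge\varphi\in X$.
- **SubL** (sublanguage closure): if $\varphi\in X$ and all atoms of $\psi$ occur in $\varphi$, then $\psi\in X$.
- **SubF** (subformula closure): $X$ contains the subformulas of its members.
- **Intro** (attention introspection): $(w,v)\in R_a$ implies $\mathcal A_a(w)=\mathcal A_a(v)$.

For a set $\Pi$ of these principles, a *$\Pi$-model* is an attention model satisfying them. Accessibility relations are arbitrary unless stated otherwise. When we impose frame conditions, they apply to the initial model.

## 3 A Lower Bound for General Attention

We want a short formula that evaluates a test $\chi$ at one world once for every subset of a list $\pi_1,\dots,\pi_m$ being in force. Example 1 gives two evaluations, but writing both down doubles the length for each $\pi_i$.

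A revealed formula is written once and evaluated at many worlds. This is why nested public announcements are succinct [Lutz, 2006; French *et al.*, 2013]. A satisfiability reduction needs more, because evaluations that are demanded existentially can be satisfied on different branches of the model. The evaluations must be forced onto the *same* branch.

Under full attention, $\langle\gamma\rangle B_a\bot$ is equivalent to $\gamma\wedge B_a\neg\gamma$. This forces two evaluations on every branch, but with opposite signs. The construction below uses a second revelation to correct the signs, and a third to bring the two evaluations to the same world.

Let $a,b$ be agents, possibly equal, and let $o,t$ be atoms. Put
$$c_0=\neg o\wedge\neg t,\quad c_1=o\wedge\neg t,\quad c_2=\neg o\wedge t,\quad c_3=o\wedge t.$$
These formulas will record the distance from the actual world modulo 4. Let $\Box_\ell\psi$ be $B_a(o\to\psi)$ for even $\ell$, and $B_b(\neg o\to\psi)$ for odd $\ell$. Write $\Box_\ell^d$ for $\Box_\ell\Box_{\ell+1}\cdots\Box_{\ell+d-1}$.

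**Definition 4** (Subset formulas). Given $\chi$ and $\pi_1,\dots,\pi_m$, put $\varphi_{m+1}=\chi$ and, for $i=m,\dots,1$,
$$\begin{aligned}
\rho_i&=[c_0\to\neg\varphi_{i+1}]\,(\Box_1\neg c_0\wedge\Box_1^3\neg c_0),\\
\theta_i&=\Box_1^3\,[\pi_i]\,\Box_0\,\rho_i,\\
\eta_i&=[o\to\neg\theta_i]\,\big((c_0\to\Box_0\bot)\wedge(c_2\to\neg\Box_0\bot)\big),\\
\varphi_i&=\langle\eta_i\rangle\,\Box_0^2\bot.
\end{aligned}$$

The formula $\varphi_{i+1}$ occurs exactly once in $\varphi_i$.

**Theorem 1** (Lower bound). *Satisfiability over $\Pi$-models is NEXPTIME-hard, already for truthful revelations of single formulas, provided that both of the following hold:*

1. *$|Ag|\ge2$ or $\mathrm{Intro}\notin\Pi$;*
2. *$P$ is part of the input, or $P$ is fixed with $|P|\ge 2$ and $\mathrm{SubL}\notin\Pi$.*

*If $|Ag|\ge2$, the same holds over every class of frames that contains the S5 frames, including KD45.*

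*Proof Sketch.* An auxiliary formula arranges the model into $m$ blocks of eight steps. In block $i$, the step from level 4 to level 5 ignores $\pi_i$. The formula $\varphi_i$ requires $\eta_i$ to be true at level 0 and false throughout level 2. Together these requirements say that $\theta_i$ holds throughout levels 1 and 3.

From level 1, $\theta_i$ reveals $\pi_i$ just before the inattentive step. From level 3, it reveals $\pi_i$ after that step. In both cases $\rho_i$ then evaluates $\varphi_{i+1}$ throughout level 8. Hence $\varphi_1$ evaluates $\chi$ under every subset of the $\pi_i$. A suitable $\chi$ expresses that a dependency quantified Boolean formula is true. ∎

## 4 Upper Bounds and Succinctness

The construction uses deep nesting, the truth test in $\langle\eta_i\rangle$, and many different attention sets. The next two theorems show that each is needed, unless PSPACE equals NEXPTIME.

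**Theorem 2** (Upper bounds). *Let $\Pi$ be any set of principles.*

1. *Satisfiability over $\Pi$-models is in NEXPTIME.*
2. *For formulas of length $N$ and nesting depth $k$, it is decidable in space $(2^kN)^{O(1)}$. Every such formula that has a $\Pi$-model has one with at most $64\cdot8^kN^3$ edges leaving each world.*

*Proof Sketch.* We use a tableau whose entries record which revelations are in force. Its depth is linear and its branching at most exponential, which gives item 1.

For item 2, first suppose that all revelations are believed. When a box requirement passes to a successor, either its body must hold there or some revealed formula must fail. We always select the first formula that fails. Requirements with a common history then select the same formula and merge, or else stay in disjoint parts of the syntax tree. Only diamond witnesses start new histories, and a branch contains few of them. This gives at most $N^3$ requirements per world. Replacing truthful revelations by believed ones multiplies the size by at most $4\cdot 2^k$. ∎

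So the problem is in PSPACE when $k=O(\log N)$. Believed revelations do not contribute to $k$, however deeply they are nested. The proof also covers the propositional revelations of Belardinelli and Bolander [2023], which have $k=1$.

Our measure of length matters for Theorem 1. Writing out every edge of $\mathcal R(\Gamma)$ repeats each revealed formula, and pads a formula of nesting depth $k$ to length at least $2^k$. Theorem 2 gives polynomial space in that padded length. Theorem 6 below holds under either measure.

**Theorem 3** (Restricted attention). *Satisfiability is in PSPACE, with no bound on nesting, over each of the following classes:*

1. *models in which every attention set is empty or contains all formulas;*
2. *models in which every attention set has at most $c$ members, for fixed $c$;*
3. *$\Pi$-models, if $\mathrm{SubL}\in\Pi$ and $P$ is fixed;*
4. *$\Pi$-models, if $\mathrm{Intro}\in\Pi$ and $|Ag|=1$.*

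*Proof Sketch.* A formula is in force iff it has been attended to at every step since it was revealed. The possible sets in force are therefore determined by a chain of intersections of attention sets. In each class this chain has boundedly many distinct members, which leaves polynomially many possibilities at each tableau node. ∎

Belardinelli *et al.* [2025] propose capacity limits as a further feature of attention. Item 2 shows that a fixed limit on attention sets also has a computational benefit. Items 3 and 4 match the two conditions of Theorem 1.

**Theorem 4** (Classification). *Let $P$ be part of the input, or fixed with at least two atoms. The complexity of satisfiability over $\Pi$-models with arbitrary relations is as follows.*

| | $P$ in the input, or $\mathrm{SubL}\notin\Pi$ | $P$ fixed and $\mathrm{SubL}\in\Pi$ |
|---|---|---|
| several agents, or $\mathrm{Intro}\notin\Pi$ | NEXPTIME-complete | PSPACE-complete |
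| one agent and $\mathrm{Intro}\in\Pi$ | PSPACE-complete | PSPACE-complete |

*Proof.* Theorems 1–3 give everything except PSPACE-hardness. Satisfiability in the modal logic K is PSPACE-hard with one agent and one atom [Halpern, 1995]. Every Kripke model becomes a $\Pi$-model when given empty attention sets. ∎

**Succinctness.** Truthful and believed revelations differ only in whether the precondition is tested at the actual world. This test has an exponential effect, independently of any complexity assumption.

**Theorem 5** (Exponential succinctness of truthful revelations). *Assume conditions 1 and 2 of Theorem 1. For every $n\ge2$ there is a formula $\omega_n$ of length $n^{O(1)}$ and nesting depth $6n$ such that:*

1. *$\omega_n$ has a $\Pi$-model, and every model of $\omega_n$ has a world with at least $2^n$ successors;*
2. *every $\mathcal L_{\mathrm R}$-formula of nesting depth $k$ that is equivalent to $\omega_n$ over $\Pi$-models has length at least $2^{n/3-k-2}$.*

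*Proof Sketch.* The reduction of Theorem 1 forces a successor for each assignment to $n$ variables. Comparing this with the branching bound of Theorem 2 gives item 2. ∎

Item 1 shows that the exponential dependence on $k$ in that branching bound is necessary. With $k=0$, item 2 applies to every formula that uses only believed revelations.

## 5 Propositional Attention on S5 and KD45 Models

The upper bounds use tree models, in which only one path leads to each world. Frame conditions can force many paths to the same world, and then nesting is no longer needed.

**Theorem 6.** *Let $P$ be part of the input. Consider formulas that apply $A_a$ only to atoms and contain only truthful revelations of single atoms. Their satisfiability is NEXPTIME-hard over*

1. *two-agent S5 $\Pi$-models, for every $\Pi$;*
2. *single-agent S5 or KD45 $\Pi$-models, if $\mathrm{Intro}\notin\Pi$.*

*Proof Sketch.* Require one $a$-cluster to contain a fully attentive world and, for each $i$, a world where $b$ ignores $\pi_i$. Take $b=a$ in the single-agent case. Then
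$$B_a[\pi_1]B_b\cdots B_a[\pi_m]B_b\,\chi$$
evaluates $\chi$ in that cluster under every subset of the $\pi_i$. ∎

Single-agent S5 and KD45 are NP-complete [Halpern and Moses, 1992], and public announcements leave single-agent S5 in NP [Lutz, 2006]. Since NP differs from NEXPTIME, the increase in item 2 is unconditional.

## Concluding Remarks

Over arbitrary relations, selective attention and arbitrary revealed formulas can each be handled in polynomial space. Together with truthfulness, they make satisfiability as hard as for full DEL. With two agents and unboundedly many atoms, imposing all five principles does not remove the hardness.

For S5 and KD45 we have proved only lower bounds. In particular, we have not determined the complexity of unnested revelations on multi-agent KD45 models with attention introspection. The classification also leaves out fixed vocabularies with fewer than two atoms, and the principles under which one agent systematically ignores or attends to another.

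---

# APPENDIX

## A Basic Definitions

### A.1 Positions and states

The *positions* of a formula are the nodes of its syntax tree, with each $A_a\psi$ treated as a leaf. The children of a revelation are its revealed formulas, called its *items*, followed by its body. We order positions by left-to-right post-order. Thus a position comes after its descendants, and the items of a revelation come before every position in its body.

Different occurrences of a formula are different items. Each item has a *label*, normally the formula written there, and $\gamma\in\mathcal A_a(w)$ means that the label of $\gamma$ is attended to. In Appendix C we also use *labelled formulas*, whose labels may be arbitrary formulas. For these, Definition 2 tests truth on the item and attention on its label. For example, the propositional event model $\mathcal H(\varphi)$ of Belardinelli *et al.* [2025] reveals the literals of $\varphi$, each labelled by its atom.

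For a position $\psi$, let $\Gamma_1,\dots,\Gamma_r$ be the item sets of the revelations whose *bodies* contain $\psi$, outermost first. Put $I(\psi)=\Gamma_1\cup\dots\cup\Gamma_r$. If $\gamma\in I(\psi)$, then $\gamma$ precedes $\psi$ and $I(\gamma)\subseteq I(\psi)$.

A *state* is a set $S$ of items. Given $\mathcal M$, write $w,S\vDash\psi$ for
$$\big(\mathcal M*\Gamma_1*\dots*\Gamma_r,\ (w,S\cap\Gamma_1,\dots,S\cap\Gamma_r)\big)\vDash\psi.$$
Only $S\cap I(\psi)$ matters. Unfolding Definitions 2 and 3 gives the following clauses.

**(S1)** The truth of $\top$, $p$ and $A_a\xi$ is independent of the state. Boolean connectives behave as usual.

**(S2)** $w,S\vDash[\Gamma]^\circ\xi$ iff $w,S\cup\Gamma\vDash\xi$. Also, $w,S\vDash[\Gamma]\xi$ iff $w,S\cup\Gamma\vDash\xi$ or $w,S\nvDash\gamma$ for some $\gamma\in\Gamma$.

**(S3)** Let $\psi=B_a\xi$ and $T=\{\gamma\in S\cap I(\psi):\gamma\in\mathcal A_a(w)\}$. An item $\gamma\in T$ *fails* at an $a$-successor $v$ of $w$ if $\gamma\notin\mathcal A_a(v)$ or $v,T\nvDash\gamma$. The successor *survives* if no item of $T$ fails. Then $w,S\vDash\psi$ iff $v,T\vDash\xi$ for every surviving $v$.

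### A.2 Dependency quantified Boolean formulas

A *dependency quantified Boolean formula* has the form
$$\Phi=\forall x_1\dots\forall x_n\,\exists y_1(D_1)\dots\exists y_r(D_r)\ \mu,$$
where each $D_s\subseteq\{1,\dots,n\}$ and $\mu$ is propositional. It is true if there are Boolean functions $f_s$ of $(x_j)_{j\in D_s}$ such that $\mu$ holds for all values of the $x_j$ when $y_s=f_s$. Deciding truth is NEXPTIME-complete [Peterson *et al.*, 2001]. We may assume $n\ge2$.

Put $m=2n$ and take *variables* $\pi_1,\dots,\pi_{m+r}$. The first $m$ are *switches*. We read $\pi_{2j}$ as $x_j$, $\pi_{2j-1}$ as its negation, and $\pi_{m+s}$ as $y_s$. An assignment to the variables is a *row* if it satisfies
$$\mathit{row}=\bigwedge_{j\le n}(\pi_{2j}\leftrightarrow\neg\pi_{2j-1}).$$
It is a *probe* for a switch if that is its only false switch. Since $n\ge2$, probes are not rows. A *table* is a set $Y$ of assignments that contains a probe for every switch and whose rows satisfy $\mu$. For a set $S$ of switches, $Y_S$ is the set of members of $Y$ that make all of $S$ true.

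Read $\Diamond\xi$ as saying that $\xi$ holds in some member of a set of assignments. Being a table is then expressed by a polynomial-length Boolean combination of such statements. Define
$$\begin{aligned}
\mathit{const}(\xi)&=\neg\big(\Diamond(\mathit{row}\wedge\xi)\wedge\Diamond(\mathit{row}\wedge\neg\xi)\big),\\
\chi_1&=\Big(\bigwedge_{j\le n}(\Diamond\neg\pi_{2j-1}\vee\Diamond\neg\pi_{2j})\Big)\to\Diamond\mathit{row},\\
\chi_2&=\bigwedge_{s\le r}\Big(\Big(\bigwedge_{j\in D_s}\mathit{const}(\pi_{2j})\Big)\to\mathit{const}(\pi_{m+s})\Big),
\end{aligned}$$
and let $\chi=\chi_1\wedge\chi_2$. Assignments making every switch true have no effect on $\chi$. The idea of expressing dependence through constancy on all subsets comes from team semantics [Abramsky and Väänänen, 2009].

**Lemma 1.** *$\Phi$ is true iff there is a table $Y$ such that $\chi$ holds of $Y_S$ for every $S$. Every such table has at least $2^n$ rows.*

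*Proof.* In any table, $\Diamond\neg\pi_l$ holds of $Y_S$ iff the switch $\pi_l$ is outside $S$, as the probe for $\pi_l$ shows. So the antecedent of $\chi_1$ holds iff $S$ contains no complete pair $\{\pi_{2j-1},\pi_{2j}\}$.

Suppose $\chi$ holds of every $Y_S$. Taking $S$ to contain one switch from each pair shows that $Y$ has a row for every assignment to the $x_j$. Now take two rows that agree on $D_s$. Let $S$ contain, for each $j\in D_s$, the switch of pair $j$ that is true in both. All rows of $Y_S$ agree on $D_s$, so by $\chi_2$ they agree on $y_s$. Hence the rows define functions $f_s$ witnessing $\Phi$.

Conversely, given witnessing functions, take their $2^n$ rows and one probe for each switch. Every $S$ without a complete pair is satisfied by a row, which gives $\chi_1$. Rows agreeing on $D_s$ agree on $y_s$, which gives $\chi_2$. ∎

## B Proofs of the Lower Bounds

**Proof of Theorem 1.** (*Satisfiability is NEXPTIME-hard.*) Fix $\Phi$. Take $a\ne b$ if there are at least two agents, and $a=b$ otherwise. If $P$ is part of the input, let the variables $\pi_l$ be atoms different from $o,t$. If $P$ is fixed, put
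$$\alpha_l=\neg B_b^{\,l}\top,\qquad\pi_l=A_b\alpha_l,$$
where $B_b^{\,l}$ is $l$ repetitions of $B_b$. In either case the truth of $\pi_l$ is independent of the state.

Take $\chi$ from Section A.2 with $\Diamond=\neg\Box_0\neg$, and form $\varphi_1$ by Definition 4. Let $\Delta$ be the set of formulas revealed in $\varphi_1$. In states, $\pi_i$ denotes the item revealed in $\theta_i$. The other revelations of Definition 4 contain the next formula in an item and not in their body, so $I(\varphi_i)=\{\pi_1,\dots,\pi_{i-1}\}$.

Put $a_\ell=a$ for even $\ell$ and $a_\ell=b$ for odd $\ell$. An *$\ell$-step* is an $a_\ell$-edge whose target satisfies $o$ iff $\ell$ is even. These are the edges over which $\Box_\ell$ ranges. An $\ell$-step *carries* $\delta$ if $a_\ell$ attends to $\delta$ at both ends.

In a pointed model $(\mathcal M,w_0)$, let $L_0=\{w_0\}$, and let $L_{\ell+1}$ consist of the targets of $\ell$-steps from $L_\ell$. We always consider a world together with a level containing it. Its *children* and *descendants* are obtained by following steps from that level onward.

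Let $h=8m$. The formula $\mathit{Fr}$ states the following.

**(F1)** For $\ell\le h$, every world in $L_\ell$ satisfies $c_{\ell\bmod4}$ and all switches, and has a child.

**(F2)** Let $\ell=8(i-1)+j$ with $1\le i\le m$ and $0\le j<8$. If $j\notin\{3,4\}$, every $\ell$-step from $L_\ell$ carries all of $\Delta$. If $j\in\{3,4\}$, it carries every switch other than $\pi_i$.

**(F3)** For $1\le i\le m$, agent $a$ does not attend to $\pi_i$ anywhere in $L_{8i-4}$.

**(F4)** At every $z\in L_h$, agent $a$ attends to all switches. The assignments at the children of $z$ form a table. At each child, $a$ attends to the switches true there.

Each condition is expressed by prefixing $\Box_0^\ell$ to a formula of polynomial length. For example, carrying $\delta$ is expressed by $\Box_0^\ell(A_{a_\ell}\delta\wedge\Box_\ell A_{a_\ell}\delta)$. Thus $\mathit{Fr}\wedge\varphi_1$ is computable in polynomial time.

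*Claim 1.* Suppose $(\mathcal M,w_0)\vDash\mathit{Fr}$. Let $1\le i\le m$, $x\in L_{8(i-1)}$ and $S\subseteq\{\pi_1,\dots,\pi_{i-1}\}$. Then $x,S\vDash\varphi_i$ iff every descendant $z$ of $x$ at level $8i$ satisfies both
$$z,S\vDash\varphi_{i+1}\quad\text{and}\quad z,S\cup\{\pi_i\}\vDash\varphi_{i+1}.$$

*Proof of Claim 1.* Number the levels of this block from 0 to 8. By (F1) and (F2), the members of $S$ stay in force and never fail along its steps. The same holds for $\pi_i$ from level 5 onward. For a world $u$ in the block, let $G(u,S')$ say that $z,S'\vDash\varphi_{i+1}$ for every level-8 descendant $z$ of $u$.

(a) Let $u$ be at level 5 or 7, and let $S'$ be $S$ or $S\cup\{\pi_i\}$. We show that $u,S'\vDash\rho_i$ iff $G(u,S')$.

The formula $c_0\to\neg\varphi_{i+1}$ is true at levels 5, 6 and 7, where $c_0$ is false. Its revelation at $u$ is therefore truthful. It is carried by all steps from level 5 to level 8. Hence all descendants before level 8 survive, and a descendant $z$ at level 8 survives iff $z,S'\nvDash\varphi_{i+1}$.

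At level 5, the conjunct $\Box_1\neg c_0$ is true, and $\Box_1^3\neg c_0$ says that no level-8 descendant survives. At level 7, the first conjunct says this, and it implies the second. This proves (a).

(b) At a world $u$ of level 1, $\theta_i$ moves to level 4 and truthfully reveals $\pi_i$. By (F3), $\pi_i$ goes out of force at the next step. So $\rho_i$ is evaluated at all level-5 descendants in state $S$. By (a),
$$u,S\vDash\theta_i\quad\text{iff}\quad G(u,S).$$
At a world $u$ of level 3, the revelation occurs at level 6, and $\pi_i$ stays in force. So $\rho_i$ is evaluated at all level-7 descendants in state $S\cup\{\pi_i\}$. By (a),
$$u,S\vDash\theta_i\quad\text{iff}\quad G(u,S\cup\{\pi_i\}).$$

(c) At levels 0 and 2, the atom $o$ is false, so revealing $o\to\neg\theta_i$ is truthful. The next step carries this formula, and a child survives iff $\theta_i$ is false there. Consequently, in state $S$:

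- at level 0, $\eta_i$ is true iff $\theta_i$ holds at all children;
- at level 2, $\eta_i$ is false iff $\theta_i$ holds at all children.

At level 1, $\eta_i$ is true, because $c_0$ and $c_2$ are false and so its body is true.

(d) The first two steps carry $\eta_i$. By (c), all level-1 worlds survive its revelation. Thus $x,S\vDash\varphi_i$ iff, in state $S$, $\eta_i$ is true at $x$ and false at all its level-2 descendants. By (c), this holds iff $\theta_i$ is true at all its descendants at levels 1 and 3. By (b), that is equivalent to $G(x,S)$ and $G(x,S\cup\{\pi_i\})$. This proves the claim.

Let $z\in L_h$, and let $Y^z$ be the table formed by its children. By (F4), the children that survive in state $S$ are exactly those making all of $S$ true. Applying Claim 1 repeatedly, we obtain for every model of $\mathit{Fr}$:
$$(\mathcal M,w_0)\vDash\varphi_1\quad\text{iff}\quad\chi\text{ holds of }Y^z_S\text{ for all }z\in L_h\text{ and all }S.\tag{1}$$
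By (F1), $L_h$ is nonempty. So if $\mathit{Fr}\wedge\varphi_1$ has any model at all, $\Phi$ is true by Lemma 1.

Conversely, suppose $\Phi$ is true, and take $Y$ from Lemma 1. We construct a $\Pi$-model.

*Worlds and relations.* Take a path $w_0,\dots,w_h$, and make the members of $Y$ the children of $w_h$. Interpret $o,t$ so that level $\ell$ satisfies $c_{\ell\bmod4}$. If $a=b$, let $R_a$ consist of these edges. Otherwise, let $R_a$ and $R_b$ be the equivalence relations generated by the edges leaving even and odd levels, respectively. Other agents get the identity relation. In both cases, the $\ell$-steps from level $\ell$ are exactly the original edges.

*Attention.* Let $\mathrm{Av}(F)$ be the set of formulas that have no subformula in $F$. It always satisfies SubF. It satisfies Conj and Comm if $F$ contains no conjunction, and SubL if $F$ consists of atoms. Every attention set contains all formulas, with these exceptions:

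- Agent $a$ has $\mathrm{Av}(\{\pi_i\})$ at $w_{8i-4}$, and also at $w_{8i-3}$ if $a\ne b$.
- If $P$ is fixed, agent $b$ has $\mathrm{Av}(\{\alpha_l:y\text{ makes }\pi_l\text{ false}\})$ at each $y\in Y$.

*Variables.* If the variables are atoms, make them true on the path and as prescribed on $Y$. If $P$ is fixed, they already have these values. Indeed, no $\pi_i$ is a subformula of any $\alpha_l$, and $\alpha_l$ is a subformula of $\alpha_{l'}$ or of $\pi_{l'}$ only when $l=l'$. The latter fact also shows that true switches are attended to on $Y$.

No switch is a subformula of another. On the path, restricted attention affects only the steps with $j\in\{3,4\}$ in (F2). So (F1)–(F4) hold, and $\varphi_1$ holds by (1).

The model satisfies Conj, Comm and SubF, and it satisfies SubL when the variables are atoms. If $a\ne b$, it is an S5 model. It then also satisfies Intro, because $\{w_{8i-4},w_{8i-3}\}$ is an $a$-class and each $y\in Y$ is a singleton $b$-class. Under the conditions of the theorem it is therefore a $\Pi$-model. Since the other direction holds for all models, the statement about frame classes follows too. ∎

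**Proof of Theorem 6.** (*Atomic revelations are NEXPTIME-hard on the stated classes.*) Let the variables be atoms, and take $\chi$ from Section A.2 with $\Diamond=\neg B_a\neg$. Let $a\ne b$ for item 1 and $a=b$ for item 2. Define
$$\xi_{m+1}=\chi,\qquad\xi_i=B_a[\pi_i]B_b\,\xi_{i+1}.$$
Let $\mathit{Fr}'$ say the following about the set $C$ of $a$-successors of the actual world.

- The assignments in $C$ form a table.
- At every world of $C$ with a false switch, $a$ attends to all switches.
- $C$ contains worlds $u_0,\dots,u_m$ where all switches are true. At $u_0$, both $a$ and $b$ attend to all switches. At $u_i$ for $i\ge1$, both attend to all switches other than $\pi_i$, and $b$ does not attend to $\pi_i$.

This takes polynomial length and no revelations.

Suppose $\mathit{Fr}'\wedge\xi_1$ holds in a model of the stated class. Since $R_a$ is transitive and Euclidean, every world in $C$ has $C$ as its set of $a$-successors. Every world in $C$ also has a $b$-loop.

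We show by induction on $i$ that, for every $S\subseteq\{\pi_1,\dots,\pi_i\}$, there is a world $u$ with $a$-successor set $C$ such that $S\subseteq\mathcal A_a(u)$ and $u,S\vDash\xi_{i+1}$. For $i=0$, take the actual world. For the step from $i-1$ to $i$, take such a world for $S\subseteq\{\pi_1,\dots,\pi_{i-1}\}$. Both $u_0$ and $u_i$ survive its $a$-step in state $S$, and $\pi_i$ is true at both. After revealing $\pi_i$, the $b$-loop gives $u_0,S\cup\{\pi_i\}\vDash\xi_{i+1}$ and $u_i,S\vDash\xi_{i+1}$. This completes the induction.

For $i=m$, the surviving worlds with a false switch are exactly the worlds of $C_S$ with a false switch. The remaining worlds do not affect $\chi$. Hence $\chi$ holds of every $C_S$, and $\Phi$ is true by Lemma 1.

Conversely, take $Y$ from Lemma 1 and add worlds $u_0,\dots,u_m$ where all variables are true. Let $R_a$ be universal, and let $R_b$ be the identity if $b\ne a$. Give $b$ the attention set $\mathrm{Av}(\{\pi_i\})$ at $u_i$ for $i\ge1$. All other attention sets contain all formulas. This S5 model satisfies $\mathit{Fr}'$ and the four closure principles, and it satisfies Intro if $a\ne b$.

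From any world and state, the members of $Y$ that survive an $a$-step form $Y_T$ for some $T$. So $\chi$ holds at every world in every state, and therefore $\xi_1$ holds. ∎

## C Proofs of the Upper Bounds and of Succinctness

### C.1 Tableaux

Recording a history of updates in tableau entries is standard [Balbiani *et al.*, 2010; Aucher and Schwarzentruber, 2013]. The new part is the bound on the number of entries in Section C.2.

Fix a possibly labelled formula $\varphi$ with at most $N$ positions. Let $\Theta$ be the set of its labels and of the arguments of its attention positions. Consider a class of models specified by a nonempty family of admissible attention sets, with or without Intro. A *trace* is the intersection of $\Theta$ with an admissible set.

For all our classes, it can be decided in polynomial time whether $X\subseteq\Theta$ is a trace. This is immediate for all-or-nothing attention and for fixed capacity. Under closure principles, $X$ is a trace iff its closure adds no member of $\Theta$. The closure has the following explicit description.

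- Suppose $\mathrm{SubL}\notin\Pi$. Start with $X$, and add all subformulas if $\mathrm{SubF}\in\Pi$. If $\mathrm{Conj}\in\Pi$, split the resulting formulas into conjuncts that are not conjunctions, and take everything built from these by $\wedge$. Otherwise, if $\mathrm{Comm}\in\Pi$, add the reversal of each member that is a conjunction.
- Suppose $\mathrm{SubL}\in\Pi$. Take the formulas whose atoms all occur in a single member of $X$. If $\mathrm{Conj}\in\Pi$ and $X\ne\emptyset$, take instead those whose atoms each occur somewhere in $X$.

An *entry* is a triple $(\pm,\psi,S)$, where $\psi$ is a position and $S\subseteq I(\psi)$. If we write a larger state, its intersection with $I(\psi)$ is meant. A positive entry is *correct* at $w$ if $w,S\vDash\psi$, and a negative one if $w,S\nvDash\psi$. The *local rules* replace entries as follows.

| Entry | Replacement |
|---|---|
| $(\pm,\neg\xi,S)$ | $(\mp,\xi,S)$ |
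| $(+,\xi\wedge\xi',S)$ | both $(+,\xi,S)$ and $(+,\xi',S)$ |
| $(-,\xi\wedge\xi',S)$ | one of $(-,\xi,S)$ and $(-,\xi',S)$ |
| $(\pm,[\Gamma]^\circ\xi,S)$ | $(\pm,\xi,S\cup\Gamma)$ |
| $(+,[\Gamma]\xi,S)$ | $(+,\xi,S\cup\Gamma)$, or $(-,\gamma,S)$ for one $\gamma\in\Gamma$ |
| $(-,[\Gamma]\xi,S)$ | $(-,\xi,S\cup\Gamma)$ and $(+,\gamma,S)$ for all $\gamma\in\Gamma$ |

A *tableau* is a tree. Each node has a valuation, a trace $X_a$ for each agent, a set of *initial* entries, and a set of *final* entries obtained from them by applying local rules until none applies. The root has the single initial entry $(+,\varphi,\emptyset)$. Final entries for $\top$, atoms and attention formulas must agree with the node's valuation and traces.

For a state $S$ at a node, let $S_a$ be the set of its items whose labels are in $X_a$. The node has one $a$-child for each final entry $(-,B_a\xi,S)$, and no other children. The child's trace for $a$ must contain the labels of $S_a$. Under Intro it must equal $X_a$. The child's initial entries are:

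**(D)** $(-,\xi,S_a)$, and $(+,\gamma,S_a)$ for every $\gamma\in S_a$;

**(B)** for each final entry $(+,B_a\xi',S')$ of the parent, one of the following: the entry $(+,\xi',S'_a)$; an entry $(-,\gamma,S'_a)$ with $\gamma\in S'_a$; or nothing, provided the child's trace for $a$ omits the label of some member of $S'_a$.

Every rule produces entries at earlier positions, so a branch has at most $N$ nodes. The *width* of a tableau is the largest size of an initial or final set. It bounds the number of children of a node.

**Lemma 2.** *The formula $\varphi$ is satisfiable in the class iff it has a tableau. Every tableau yields a model in the class on the same tree.*

*Proof.* Given a tableau, let $R_a$ be the $a$-child relation. Extend each trace to an admissible set, using the same extension for equal traces. This model belongs to the class. Every entry is correct, by induction on its position, using (S1)–(S3). In the belief case, (D) supplies a surviving counterexample for a negative entry. For a positive entry, (B) ensures that each $a$-child either satisfies the body or does not survive.

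Conversely, given a pointed model of $\varphi$, assign a world to each node, starting with the actual world. Copy its valuation and traces. For each correct entry at that world, fix a replacement by correct entries. For a final entry $(-,B_a\xi,S)$, assign to the child a surviving successor $v$ that falsifies $\xi$.

Resolve (B) as follows. If no item of $S'_a$ fails at $v$, take $(+,\xi',S'_a)$. Otherwise let $\gamma$ be the *first* failing item in post-order. Add nothing if $a$ does not attend to $\gamma$ at $v$, and add $(-,\gamma,S'_a)$ if she does. All entries remain correct, so the result is a tableau. ∎

We call a tableau *canonical* if it is obtained from a model in this way.

A tableau of width at most $d$ can be guessed and checked depth first, storing one branch at a time. This uses space polynomial in $d$, $N$ and the total length of $\Theta$. By Savitch's theorem, so does a deterministic search.

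### C.2 Bounding the width

**Lemma 3.** *If $\varphi$ has no truthful revelation among its positions, every canonical tableau for $\varphi$ has width at most $N^3$.*

*Proof.* Call a set of entries a *thread* if it satisfies these conditions.

**(T1)** There is one state $S$ such that each entry, at position $\psi$ say, has state $S\cap I(\psi)$.

**(T2)** Any two distinct entries lie in different conjuncts of some conjunction in the syntax tree.

By (T2), a thread has at most $N$ entries. Every singleton is a thread.

*Claim 1.* Applying a local rule within a thread gives a thread.

*Proof of Claim 1.* An entry moves to a child position, or to both children of a conjunction. This preserves (T2). The state changes only at a position $[\Gamma]^\circ\xi$. By (T2), no other entry of the thread lies at or below that position. So no other entry's state is affected by $\Gamma$, and $S\cup\Gamma$ witnesses (T1). This proves the claim.

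*Claim 2.* In a canonical tableau, the entries that (B) produces from one thread at one child form a thread.

*Proof of Claim 2.* Let $S$ witness (T1), and let the child be an $a$-child with world $v$. Then $S_a$ witnesses (T1) for the new entries. Moreover, whether an item $\gamma\in S_a\cap I(\psi)$ fails at $v$ does not depend on the position $\psi$ of the entry being processed. This is because $I(\gamma)\subseteq I(\psi)$, so the truth of $\gamma$ is always tested in state $S_a\cap I(\gamma)$.

Consider two entries of the thread to which (B) applies, at positions $\psi,\psi'$ in different conjuncts of a conjunction $\kappa$. Both $I(\psi)$ and $I(\psi')$ contain $I(\kappa)$. Their other members lie inside the respective conjuncts, and come after all members of $I(\kappa)$.

If some item of $S_a\cap I(\kappa)$ fails, the two entries have the same first failing item. They then produce the same entry, or both produce nothing. If no such item fails, anything they produce stays inside the respective conjuncts of $\kappa$. In both cases (T2) is preserved. This proves the claim.

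The root starts with one thread. By the claims, local rules and (B) do not increase the number of threads needed to cover the entries. Rule (D) adds at most $N$ entries, which we treat as singleton threads. A branch has at most $N$ nodes, so at most $1+N(N-1)\le N^2$ threads cover any initial or final set. The width is therefore at most $N^3$. ∎

**Proof of Theorem 2.** (*Upper bounds.*) For item 1, there are at most $2N\cdot2^N$ entries. Every tableau thus has size $2^{O(N^2)}$, and can be guessed and checked in exponential time.

For item 2, work from the inside out and replace each position $[\Gamma]\xi$, with $\Gamma=\{\gamma_1,\dots,\gamma_g\}$, by
$$\neg(\gamma_1\wedge\dots\wedge\gamma_g\wedge\neg[\Gamma]^\circ\xi).$$
Leave all labels and all arguments of attention operators unchanged. This matters because attention is sensitive to syntax. An update depends only on the labels and truth values of its items, so the resulting labelled formula is equivalent to the original.

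Each original position has at most $2^k$ copies. Charge the two new negations to the revelation, and one new conjunction to each of its items. The resulting formula then has at most $N'=4\cdot2^kN$ positions, and $\Theta$ is unchanged.

By Lemmas 2 and 3, it is satisfiable iff it has a tableau of width at most
$$(N')^3=64\cdot8^kN^3.$$
Such a tableau gives the required model. The depth-first search gives the space bound. ∎

**Proof of Theorem 3.** (*Restricted attention.*) Consider a node at depth $\ell$ in a canonical tableau for the original formula. Its branch corresponds to a path $w_0,\dots,w_\ell$ in the model. Let $e_i$ be the agent of the edge leaving $w_i$, and put
$$Z_j=\bigcap_{j\le i<\ell}\mathcal A_{e_i}(w_i)\qquad(0\le j\le\ell),$$
where $Z_\ell$ is the set of all formulas. Then $Z_0\subseteq\dots\subseteq Z_\ell$.

Take an entry at a position $\psi$ at this node. Let $\Gamma_1,\dots,\Gamma_r$ be the item sets making up $I(\psi)$, outermost first. The entry's state has the form
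$$\bigcup_{i\le r}\{\gamma\in\Gamma_i:\gamma\in Z_{j_i}\},\qquad j_1\le\dots\le j_r\le\ell.\tag{2}$$
This follows by induction on the rules. Entering the body of a revelation appends the current depth to the sequence of indices. Passing to an item keeps an initial segment of the sequence. A modal step intersects all the $Z_j$ with the attention set used at that step.

Suppose $Z_0,\dots,Z_{\ell-1}$ take at most $q$ distinct values. The nondecreasing sequence $Z_{j_1},\dots,Z_{j_r}$ is determined by how often it takes each of these values, since its remaining terms equal $Z_\ell$. So (2) allows at most $(r+1)^q\le N^q$ states per position, and the width is at most $2N^{q+1}$.

In each case $q$ is bounded by a constant:

1. With all-or-nothing attention, $q\le2$.
2. With capacity $c$, a chain of sets of size at most $c$ has at most $c+1$ members.
3. Under SubL, an attention set is determined by the sets of atoms occurring in its individual members. For fixed $P$ there are therefore only boundedly many attention sets and intersections of them.
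4. With one agent and Intro, the attention set is constant along the path, so $q\le1$.

The width is polynomial, so the depth-first search uses polynomial space. ∎

**Proof of Theorem 5.** (*Exponential succinctness.*) Let $\omega_n$ be the formula $\mathit{Fr}\wedge\varphi_1$ from the proof of Theorem 1, for $\Phi=\forall x_1\dots\forall x_n\top$. Its length is polynomial in $n$. Each of its $2n$ blocks adds three to the nesting depth, and $\mathit{Fr}$ contains revelations only inside attention operators. So its nesting depth is $6n$.

Since $\Phi$ is true, $\omega_n$ has a $\Pi$-model. In every model of $\omega_n$, the level $L_h$ is nonempty. By (1) and Lemma 1, each of its worlds has at least $2^n$ children. This proves item 1.

Now let a formula of length $N$ and nesting depth $k$ be equivalent to $\omega_n$ over $\Pi$-models. By Theorem 2, it has a $\Pi$-model with at most $64\cdot8^kN^3$ edges leaving each world. That model satisfies $\omega_n$. Hence $64\cdot8^kN^3\ge2^n$, which gives $N\ge2^{n/3-k-2}$. ∎

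## References

[Abramsky and Väänänen, 2009] S. Abramsky and J. Väänänen. From IF to BI. *Synthese*, 167:207–230, 2009.

[Aucher and Schwarzentruber, 2013] G. Aucher and F. Schwarzentruber. On the complexity of dynamic epistemic logic. In *Proceedings of TARK*, 2013. arXiv:1310.6406.

[Balbiani *et al.*, 2010] P. Balbiani, H. van Ditmarsch, A. Herzig, and T. de Lima. Tableaux for public announcement logic. *Journal of Logic and Computation*, 20:55–76, 2010.

[Belardinelli and Bolander, 2023] G. Belardinelli and T. Bolander. Attention! Dynamic epistemic logic models of (in)attentive agents. In *Proceedings of AAMAS*, pages 391–399, 2023. arXiv:2303.13494.

[Belardinelli *et al.*, 2025] G. Belardinelli, T. Bolander, and S. Watzl. A logic of general attention using edge-conditioned event models (extended version). arXiv, May 2025.

[Bolander *et al.*, 2016] T. Bolander, H. van Ditmarsch, A. Herzig, E. Lorini, P. Pardo, and F. Schwarzentruber. Announcements to attentive agents. *Journal of Logic, Language and Information*, 25:1–35, 2016.

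[French *et al.*, 2013] T. French, W. van der Hoek, P. Iliev, and B. Kooi. On the succinctness of some modal logics. *Artificial Intelligence*, 197:56–85, 2013.

[Gerbrandy and Groeneveld, 1997] J. Gerbrandy and W. Groeneveld. Reasoning about information change. *Journal of Logic, Language and Information*, 6:147–169, 1997.

[Halpern, 1995] J. Y. Halpern. The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. *Artificial Intelligence*, 75:361–372, 1995.

[Halpern and Moses, 1992] J. Y. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence*, 54:319–379, 1992.

[Kooi and Renne, 2011] B. Kooi and B. Renne. Generalized arrow update logic. In *Proceedings of TARK*, pages 205–211, 2011.

[Lutz, 2006] C. Lutz. Complexity and succinctness of public announcement logic. In *Proceedings of AAMAS*, pages 137–143, 2006.

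[Peterson *et al.*, 2001] G. Peterson, J. Reif, and S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Computers & Mathematics with Applications*, 41:957–992, 2001.
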